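# A short convergence proof for a proximal algorithm on the dual of a convex generalized fractional program

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Haffari and Roubi proved that the values generated by their inexact proximal method for the dual of a convex generalized fractional program tend to the optimal value. We give a short proof, which compares each iterate with one point of the segment joining the previous iterate to a dual solution. As in their work, the denominators are bounded and bounded away from zero, the dual function is finite, the errors $\eta_k$ are summable, and the regularization parameters satisfy $\sum 1/\alpha_k=\infty$. Their further condition $\sum\sqrt{\eta_k/\alpha_k}<\infty$ is not needed. When it does hold and $\inf\alpha_k>0$, the whole dual sequence converges, even with inexact steps. For exact steps and bounded $\alpha_k$, the values converge at the rate $O(1/k)$, and linearly under a quadratic growth condition.

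**Mathematics Subject Classification.** 90C32, 90C25, 49M29, 65K05.

**Keywords.** Generalized fractional programs, dual algorithms, inexact proximal methods, rate of convergence.

## 1. Introduction

Consider the generalized fractional program

$$(P)\qquad \lambda_*=\inf_{x\in X}\ \max_{1\le i\le m}\frac{f_i(x)}{g_i(x)},$$

where $X\subset\mathbb R^n$ is nonempty and convex and the $g_i$ are positive on $X$.

Crouzeix, Ferland and Schaible [5] extended Dinkelbach's parametric method [7] to $(P)$. Proximal versions were studied by Gugat [11] and Roubi [15], and bundle versions by Strodiot *et al.* [17]. For a single ratio, Boţ and Csetnek [2] analyzed proximal-gradient versions.

Barros *et al.* [1] applied the parametric method to a dual of $(P)$ posed on the unit simplex. El Haffari and Roubi [9] regularized the dual subproblems with a weight $\alpha_k$ and allowed an error $\eta_k$ in solving them. Related dual schemes appear in [3, 4]. Under the convexity and boundedness assumptions recalled in Section 3, the main theorem of El Haffari and Roubi ([9], Thm. 5.11) states that the dual values tend to $\lambda_*$ if

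$$\sum_k 1/\alpha_k=\infty,\qquad \sum_k\eta_k<\infty,\qquad \sum_k\sqrt{\eta_k/\alpha_k}<\infty. \tag{1.1}$$

Their proof is the only one we know for this algorithm. It introduces the exact solution of each subproblem, derives a three-point inequality for it, and bounds its distance to the computed iterate. It then controls the resulting perturbed recursion on squared distances. It uses seven lemmas and Sion's minimax theorem.

Our aim is to prove the theorem without the exact solutions and without any recursion on distances. We show that the gains made in the successive subproblems are summable. If the duality gap did not tend to zero, a short move toward a dual solution would gain at least a constant multiple of $\min\{1,1/\alpha_k\}$ at every late step, and these numbers are not summable. The third condition in (1.1) plays no role, and the only outside result used is the separation of a point from a convex set. We also recover and extend the results of [9] on the iterates and on the rate.

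Testing a proximal subproblem along a segment is a known device in convex minimization. See Nesterov [13], Ruszczyński ([16], Chap. 7), Díaz and Grimmer [6] and, for inexact steps, Doikov and Nesterov [8]. Our contribution is to use it for this algorithm, in which the objective changes at each step and the values need not be monotone.

## 2. The dual problem

Write $f=(f_1,\dots,f_m)^\top$ and $g=(g_1,\dots,g_m)^\top$, and let $\Sigma=\{y\in\mathbb R^m \mid y\ge0,\ \sum_i y_i=1\}$. For $y\in\Sigma$ and $\lambda\in\mathbb R$, set

$$c(y)=\inf_{x\in X}\frac{y^\top f(x)}{y^\top g(x)},\qquad \phi(\lambda,y)=\inf_{x\in X}y^\top\big(f(x)-\lambda g(x)\big).$$

The dual problem of [1] is

$$(\mathcal R)\qquad \max_{y\in\Sigma}c(y),$$

and we denote its solution set by $\Gamma^*$. The algorithm of [1] passes from $y_k$ to a maximizer of $\phi(c(y_k),\cdot)$ on $\Sigma$.

As infima of continuous functions, $c$ and $\phi(\lambda,\cdot)$ are upper semicontinuous on $\Sigma$. As an infimum of linear functions, $\phi(\lambda,\cdot)$ is concave. The norm is Euclidean, so $\|y-z\|^2\le2$ for all $y,z\in\Sigma$.

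## 3. The regularized dual algorithm

The following assumptions are in force throughout.

- **(A1)** The $f_i$ are convex on $X$. Either all $f_i$ are nonnegative and all $g_i$ are concave on $X$, or all $g_i$ are affine on $X$.
- **(A2)** There are constants $\delta,\Delta$ such that $0<\delta\le g_i(x)\le\Delta$ for all $x\in X$ and all $i$.
- **(A3)** $c(y)>-\infty$ for all $y\in\Sigma$.

Assumptions (A1) and (A2) are those of [9]. There, the infima defining $c$ and $\phi$ are also required to be attained, which implies (A3). We do not assume that $(P)$ has a solution.

**Algorithm 3.1** ([9], Algorithm 4.1). The data are numbers $\alpha_k>0$ and $\eta_k\ge0$, and a point $y_0\in\Sigma$. For $k=0,1,\dots$:

1. Put $c_k=c(y_k)$ and $h_k(y)=\phi(c_k,y)-\alpha_k\|y-y_k\|^2$.
2. Choose $y_{k+1}\in\Sigma$ such that
$$h_k(y_{k+1})+\eta_k\ge h_k(y)\qquad\text{for all }y\in\Sigma. \tag{3.1}$$

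**Remark 3.2.** By Lemma 4.1 below, $h_k$ is finite. It is also upper semicontinuous on the compact set $\Sigma$, so step 2 can always be carried out.

## 4. Convergence and rate of convergence of Algorithm 3.1

### 4.1. Convergence

We start with two elementary facts about the dual problem. The first replaces Lemmas 5.1 and 5.2(1) of [9]. The second is the known duality theorem [1], which we prove by the separation argument of Fan, Glicksberg and Hoffman [10].

**Lemma 4.1.** *For every $\lambda\in\mathbb R$ and $y\in\Sigma$, there is $\gamma\in[\delta,\Delta]$ such that $\phi(\lambda,y)=\gamma\,(c(y)-\lambda)$.*

*Proof.* Let $s(x)=y^\top f(x)/y^\top g(x)-\lambda$. Since $\delta\le y^\top g(x)\le\Delta$,

$$\min\{\delta s(x),\Delta s(x)\}\le y^\top\big(f(x)-\lambda g(x)\big)\le\max\{\delta s(x),\Delta s(x)\}.$$

Both bounds are continuous increasing functions of $s(x)$, and $\inf_X s=c(y)-\lambda$ is finite. Taking infima over $X$ places $\phi(\lambda,y)$ between $\delta(c(y)-\lambda)$ and $\Delta(c(y)-\lambda)$. □

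**Lemma 4.2.** *The value $\lambda_*$ is finite, $c\le\lambda_*$ on $\Sigma$, and $c(z)=\lambda_*$ for some $z\in\Sigma$.*

*Proof.* The quotient $y^\top f(x)/y^\top g(x)$ is a weighted mean of the ratios $f_i(x)/g_i(x)$. Hence $-\infty<c(y)\le\lambda_*<\infty$.

The components of $F=f-\lambda_*g$ are convex by (A1), because $\lambda_*\ge0$ in its first case. Therefore

$$U=\{u\in\mathbb R^m\mid\text{there is }x\in X\text{ with }u_i>F_i(x)\text{ for all }i\}$$

is convex, and $0\notin U$ by the definition of $\lambda_*$. By separation, some $z\ne0$ satisfies $z^\top u\ge0$ for all $u\in U$. Since $U+\mathbb R^m_+\subset U$, we have $z\ge0$, and we may scale $z$ to lie in $\Sigma$. Letting $u$ decrease to $F(x)$ gives $z^\top F(x)\ge0$ for every $x\in X$, that is, $c(z)\ge\lambda_*$. □

Define the gap and the gain at step $k$ by

$$e_k=\lambda_*-c_k\ge0,\qquad p_k=\phi(c_k,y_{k+1})+\eta_k.$$

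The upper bound in the next lemma is a form of ([9], (5.4)). The lower bound is what shortens the analysis.

**Lemma 4.3.** *For all $k$, all $z\in\Gamma^*$ and all $t\in[0,1]$,*

$$t\delta e_k-\alpha_kt^2\|z-y_k\|^2\ \le\ p_k\ \le\ \Delta\big(e_k-e_{k+1}+\eta_k/\delta\big). \tag{4.1}$$

*In particular, $p_k\ge0$.*

*Proof.* Lemma 4.1 gives $\phi(c_k,y_k)=0$ and $\phi(c_k,z)\ge\delta e_k$. By (3.1) and the concavity of $\phi(c_k,\cdot)$,

$$p_k\ge h_k(y_{k+1})+\eta_k\ge h_k\big((1-t)y_k+tz\big)\ge t\delta e_k-\alpha_kt^2\|z-y_k\|^2.$$

Taking $t=0$ shows that $p_k\ge0$. By Lemma 4.1 again, $p_k=\gamma\,(e_k-e_{k+1}+\eta_k/\gamma)$ for some $\gamma\in[\delta,\Delta]$. The expression in parentheses is thus nonnegative, and the upper bound follows. □

**Theorem 4.4.** *Assume* (A1)–(A3), *$\sum_k1/\alpha_k=\infty$ and $\sum_k\eta_k<\infty$. Then $c_k\to\lambda_*$, and every cluster point of $\{y_k\}$ solves $(\mathcal R)$.*

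*Proof.* By (4.1), the nonnegative quantity $e_k+\delta^{-1}\sum_{j\ge k}\eta_j$ decreases by at least $p_k/\Delta\ge0$ at step $k$. Hence $e_k$ has a limit $e\ge0$, and

$$\sum_kp_k<\infty. \tag{4.2}$$

Suppose that $e>0$. Put $\epsilon=\delta e/4$ and $t_k=\min\{1,\epsilon/\alpha_k\}$. For large $k$ we have $\delta e_k\ge3\epsilon$, so (4.1) gives

$$p_k\ge3\epsilon t_k-2\alpha_kt_k^2\ge\epsilon t_k.$$

Thus $\sum_kt_k<\infty$. This forces $t_k=\epsilon/\alpha_k$ for large $k$, and so contradicts $\sum_k1/\alpha_k=\infty$. Therefore $c_k\to\lambda_*$.

If $z$ is a cluster point of $\{y_k\}$, upper semicontinuity gives $c(z)\ge\lim c_k=\lambda_*$, so $z\in\Gamma^*$. □

Theorem 4.4 contains Theorem 5.11 and Proposition 5.12 of [9]. It also covers choices that (1.1) excludes, such as $\alpha_k=1$ and $\eta_k=(k+1)^{-2}$.

The third condition in (1.1) becomes useful for the convergence of the whole sequence $\{y_k\}$. This is proved for exact steps in ([9], Thm. 5.14) by a quasi-Fejér argument. We keep that scheme, and handle the errors by testing along a second segment.

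**Proposition 4.5.** *If all three conditions in* (1.1) *hold and $\alpha_k\ge\bar\alpha>0$, then $\{y_k\}$ converges to a solution of $(\mathcal R)$.*

*Proof.* Let $z$ be a cluster point of $\{y_k\}$, so that $z\in\Gamma^*$, and let $0<t\le1$. By (3.1), the concavity of $\phi(c_k,\cdot)$ and expansion of the square,

$$\begin{aligned}
h_k(y_{k+1})+\eta_k&\ge h_k\big((1-t)y_{k+1}+tz\big)\\
&\ge(1-t)h_k(y_{k+1})+t\,h_k(z)+\alpha_kt(1-t)\|y_{k+1}-z\|^2.
\end{aligned}$$

We have $h_k(y_{k+1})\le p_k$ and, since $\phi(c_k,z)\ge0$, also $h_k(z)\ge-\alpha_k\|y_k-z\|^2$. Dividing by $t\alpha_k$ and using $\|y_{k+1}-z\|^2\le2$, we obtain

$$\|y_{k+1}-z\|^2\le\|y_k-z\|^2+\frac{p_k}{\bar\alpha}+2t+\frac{\eta_k}{t\alpha_k}.$$

For large $k$ we may take $t=\sqrt{\eta_k/\alpha_k}$, or let $t\downarrow0$ if $\eta_k=0$. Then

$$\|y_{k+1}-z\|^2\le\|y_k-z\|^2+b_k,\qquad b_k=p_k/\bar\alpha+3\sqrt{\eta_k/\alpha_k},$$

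and $\sum_kb_k<\infty$ by (4.2) and (1.1). So, for every large $j$,

$$\limsup_{k\to\infty}\|y_k-z\|^2\le\|y_j-z\|^2+\sum_{k\ge j}b_k.$$

The right-hand side tends to $0$ along a subsequence for which $y_j\to z$. □

### 4.2. Rate of convergence

By Lemmas 4.1 and 4.2, $\phi(\lambda_*,\cdot)\le0$ on $\Sigma$, with equality exactly on $\Gamma^*$. The set $\Gamma^*$ is compact because $c$ is upper semicontinuous. With $d(y)=\operatorname{dist}(y,\Gamma^*)$, the growth condition of [9] reads:

**(H)** There are $\rho,\kappa>0$ such that $-\phi(\lambda_*,y)\ge\kappa\,d(y)^2$ whenever $y\in\Sigma$ and $d(y)\le\rho$.

The next statement is Proposition 5.13 of [9]. We derive it from Hoffman's bound [12]: if $S=\{y\mid Ay\le b\}$ is nonempty, there is $L>0$ such that $\operatorname{dist}(y,S)\le L\max_j\,(Ay-b)_j^+$ for all $y$.

**Proposition 4.6.** *If $X$ is a polyhedron and $F=f-\lambda_*g$ is affine, then* (H) *holds.*

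*Proof.* A nonempty polyhedron is the sum of a polytope and a convex cone ([14], Thm. 19.1). Hence $F(X)=\operatorname{conv}\{a_1,\dots,a_r\}+C$ for some vectors $a_j$ and some convex cone $C$ containing $0$. For $y\in\Sigma$, the value $\phi(\lambda_*,y)$ is finite, so it equals $\min_ja_j^\top y$. Thus

$$\Gamma^*=\{y\in\Sigma\mid a_j^\top y\ge0\text{ for all }j\}.$$

Hoffman's bound gives $d(y)\le-L\phi(\lambda_*,y)$ on $\Sigma$. Since $d(y)\le\sqrt2$, condition (H) holds with $\kappa=1/(\sqrt2L)$. □

**Theorem 4.7.** *Assume* (A1)–(A3), *$\eta_k=0$ for all $k$, and $\alpha_k\le\tau<\infty$ for all $k$.*

1. *For all $k\ge1$,*
$$e_k\le\frac{2\Delta(4\tau+\delta e_0)}{\delta^2\,k}.$$

2. *If* (H) *holds, then for all large $k$ and all $t\in[0,1]$,*
$$e_{k+1}\le\Big(1-t\,\frac\delta\Delta+t^2\,\frac{\alpha_k}\kappa\Big)e_k. \tag{4.3}$$
*In particular, $\{c_k\}$ converges linearly to $\lambda_*$: for all large $k$,*
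$$e_{k+1}\le\Big(1-\frac{\delta}{2\Delta}\min\Big\{1,\frac{\kappa\delta}{2\tau\Delta}\Big\}\Big)e_k.$$

*Proof.* Taking for $z$ in (4.1) a point of $\Gamma^*$ nearest to $y_k$, we get

$$\Delta(e_k-e_{k+1})\ge t\delta e_k-\alpha_kt^2d(y_k)^2\qquad\text{for all }t\in[0,1]. \tag{4.4}$$

In particular, $\{e_k\}$ is nonincreasing.

(1) Take $t=\delta e_k/(4\tau+\delta e_0)\in[0,1]$. Then $\alpha_kt\,d(y_k)^2\le2\tau t\le\delta e_k/2$, so (4.4) yields

$$e_k-e_{k+1}\ge\beta e_k^2\ge\beta e_ke_{k+1},\qquad \beta=\frac{\delta^2}{2\Delta(4\tau+\delta e_0)}.$$

As long as the gap is positive, $1/e_k$ therefore increases by at least $\beta$ at each step. Hence $e_k\le1/(\beta k)$.

(2) Theorem 4.4 and the compactness of $\Sigma$ give $d(y_k)\to0$. For large $k$, condition (H) and Lemma 4.1 then give

$$\kappa\,d(y_k)^2\le-\phi(\lambda_*,y_k)\le\Delta e_k.$$

Substituting this in (4.4) proves (4.3). The last bound follows by taking $t=\min\{1,\kappa\delta/(2\tau\Delta)\}$, for which $t\alpha_k/\kappa\le\delta/(2\Delta)$. □

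**Remark 4.8.** The case $t=1$ of part (2) is the estimate, and the argument, of ([9], Thm. 5.14). It gives a linear rate when $\tau<\kappa\delta/\Delta$, and the freedom to choose $t$ removes this restriction. Together, Proposition 4.5 and Theorem 4.7 contain both assertions of that theorem.

## 5. Examples

Two examples explain the roles of the conditions in (1.1). In both, $X$ is a single point, $m=2$ and $g_1=g_2=1$, and we write $y_k=(s_k,1-s_k)^\top$.

**Example 5.1.** Let $\{\alpha_k\}$ be any positive sequence with $\sum_k1/\alpha_k<\infty$. Choose $a>0$ such that $a\sum_k1/\alpha_k<4$, and let $f=(a,0)^\top$ and $s_0=0$. Exact steps give

$$s_{k+1}=\min\{1,\ s_k+a/(4\alpha_k)\}.$$

Then $c_k=as_k$ has a limit smaller than $\lambda_*=a$. So Theorem 4.4 fails for every sequence $\{\alpha_k\}$ that violates its divergence condition.

**Example 5.2.** Let $f=0$, $\alpha_k=1$ and $\eta_k=2(k+1)^{-2}$. Condition (3.1) reduces to $|s_{k+1}-s_k|\le1/(k+1)$, which allows $s_k$ to travel between $0$ and $1$ infinitely often. Theorem 4.4 applies, yet $\{y_k\}$ need not converge. So the third condition in (1.1) cannot be omitted from Proposition 4.5.

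## 6. Conclusion and perspectives

Under (A1)–(A3), the convergence of the dual values and both rate estimates come from the single inequality (4.1). The square roots of the errors enter only when one asks for convergence of the iterates themselves.

The proof of Theorem 4.4 uses the regularizing term only through its nonnegativity and its quadratic bound along segments issuing from $y_k$. It would be natural to try the same argument on the bundle and method-of-centers variants [3, 4], which we have not treated.
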